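# Memory and Communication Costs of Sparse Regression Below the Algorithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression, sparse logistic regression and one-bit compressed sensing each have a range of sample sizes in which the signal is identifiable but no efficient algorithm is known. We determine the memory and the communication needed in this range. Consider a binary signal with $k=d^{\gamma+o(1)}$ nonzero entries in dimension $d$, Gaussian covariates and a log-concave likelihood. Suppose that the sample size is a fraction $\eta<1$ of what correlation thresholding needs. We show that a streaming algorithm finds only a vanishing fraction of the support unless its number of passes times its memory is at least $k^2(d/k)^{1-\eta-o(1)}$ bits. The same bound holds for the total communication of distributed protocols with unlimited interaction and unlimited local computation. Above the information-theoretic threshold, a two-pass algorithm attains the bound, up to the cost of storing one sample.

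## 1 Introduction

Large regression problems are usually solved by methods that scan the data repeatedly while keeping a few vectors in memory, or by machines that exchange such vectors. For sparse signals, the known methods of this kind need more samples than exhaustive search. This raises the question of how much memory or communication it takes to close the gap.

We study the question in a standard model. The support $S$ is a uniformly random $k$-subset of $[d]$, and we observe $n$ independent samples

$$
x_m\sim\mathcal N(0,I_d),\qquad y_m\sim p(\,\cdot\mid\langle x_m,\theta\rangle),\qquad \theta=\mathbf 1_S/\sqrt k . \tag{1}
$$

The channel $p$ is known. For $z\sim\mathcal N(0,1)$ and $y\sim p(\cdot\mid z)$, let $I$ be the mutual information between $z$ and $y$, and let $\nu:=\mathbb E\big[\mathbb E[z\mid y]^2\big]$. Two sample sizes govern the problem:

$$
n_{\rm inf}:=\frac{k\log(d/k)}{I},\qquad n_{\rm alg}:=\frac{2k\log(d/k)}{\nu}.
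$$

Exhaustive search finds almost all of $S$ above $n_{\rm inf}$. Thresholding the correlations between covariates and responses does so above $n_{\rm alg}$. In linear regression, $n_{\rm alg}/n_{\rm inf}$ diverges as the noise vanishes, and the interval between the two is conjectured to be computationally hard (Gamarnik and Zadik, 2022; Bandeira et al., 2022).

**Contributions.** Write $n\approx\eta\, n_{\rm alg}$.

First, we prove that for $\eta<1$, finding any constant fraction of the support costs at least $k^2(d/k)^{1-\eta-o(1)}$ bits (Theorem 3). The bound is unconditional. The proof follows the posterior as the transcript grows, and stops when it first concentrates on some part of the support. Until then, no machine can place a noticeable part of the signal in a low-dimensional subspace (Lemmas 6 and 7). Many posterior samples are therefore nearly orthogonal. This lets us replace the data by a linearized Gaussian model (Lemma 8), in which such concentration is exponentially unlikely (Lemma 9).

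Second, we give a matching two-pass algorithm (Theorem 10). Together the two results determine the optimal exponent of $d$ whenever it exceeds one (Corollary 11).

Finally, we obtain the sample threshold for algorithms whose passes times memory is nearly linear in $d$:

$$
n=\max\Big\{n_{\rm inf},\ \frac{2k}{\nu}\log\min\{k,\ d/k\}\Big\}. \tag{2}
$$

This equals $n_{\rm alg}$ when $k\ge\sqrt d$. It is strictly smaller when $k=d^\gamma$ with $\gamma<1/2$.

**Related literature.** Sharp thresholds for $\ell_1$ methods are due to Donoho and Tanner (2009) and Wainwright (2009). Information-theoretic limits were studied by Scarlett and Cevher (2017) and Reeves et al. (2019). The evidence for hardness below $n_{\rm alg}$ has concerned particular classes of algorithms. Gamarnik and Zadik (2022) established an overlap gap property, which obstructs local search. Bandeira et al. (2022) analyzed thresholding and proved low-degree lower bounds for a related testing problem, with a constant that matches $n_{\rm alg}$ only as $\gamma\to0$. For signals with i.i.d. entries from a fixed prior, sharp bounds are known against first-order methods (Celentano et al., 2020) and, in the spiked Wigner model, against polynomials (Fu et al., 2026).

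Memory and communication bounds for sparse regression were proved by Steinhardt and Duchi (2015) and Braverman et al. (2016). They concern budgets of up to about $d$ bits per machine. Garg et al. (2026) gave multi-pass bounds in a similar range for sparse means and sparse PCA. Superlinear bounds are known for sparse parities (Kol et al., 2017), one-pass dense regression (Sharan et al., 2019) and tensor problems (Dudeja and Hsu, 2024). To our knowledge, no superlinear bound was known for multi-pass algorithms in model (1) with $k=d^\gamma$.

Several ingredients of our proof have earlier sources.

- Our notion of a spread posterior is a pointwise form of blockwise density (Göös et al., 2016).
- The use of many nearly orthogonal replicas appears in the work of Subag (2018) on spin glasses.
- Lemma 6 uses Maurey's empirical method (Pisier, 1981).
- The block prior is that of sparse superposition codes (Joseph and Barron, 2012).
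- Our algorithm combines marginal screening (Fan and Lv, 2008) with an information-density decoder in the manner of Scarlett and Cevher (2017).

## 2 Preliminaries and Background

**Asymptotic regime.** Put $B:=d/k$ and $H:=k\log B$. Throughout,

$$
d\to\infty,\qquad \frac{\log k}{\log d}\to\gamma\in(0,1),\qquad \frac{n}{n_{\rm alg}}=\frac{n\nu}{2H}\to\eta\in(0,\infty).
$$

We often use that $2^k=e^{o(H)}$. An estimator is a $k$-set $\hat S$, and its *overlap* is $|\hat S\cap S|/k$. It *recovers* $S$ if its overlap tends to one in probability.

**Protocols.** The samples are divided among machines by a fixed partition, and machine $i$ holds a set $D_i$ of $n_i$ samples. At each step, one machine writes a bit on a public board. The transcript so far determines who writes. The bit is an arbitrary function of the transcript, the writer's data, and public or private randomness. The final transcript and the public randomness determine $\hat S$.

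We write $\Pi_t$ for the first $t$ bits. For a deterministic protocol there are sets $\mathcal R_i^\pi$ such that

$$
\{\Pi_t=\pi\}=\bigcap_i\{D_i\in\mathcal R_i^\pi\}. \tag{3}
$$

**Streaming algorithms.** A streaming algorithm makes $R$ passes over the samples and keeps $M$ bits between consecutive samples. Its updates are arbitrary, possibly randomized and time-dependent, functions of its state and the exact current sample. Its output is a function of its final state. If $N$ machines hold consecutive parts of the stream, they can simulate it with $NRM$ bits.

**Information inequalities.** We use the Donsker–Varadhan inequality
$$
\mathbb E_\mu f\le \mathrm{KL}(\mu\,\|\,\Gamma)+\log\mathbb E_\Gamma e^f .
$$
If $w^1,\dots,w^r$ are conditionally independent given $Z$, their joint mutual information with $Z$ is at most the sum of the individual ones.

Let $\mathrm{mmse}(u)$ be the minimum mean squared error for a variable with finite fourth moment, observed in Gaussian noise at signal-to-noise ratio $u$. The mutual information of this observation is $\frac12\int_0^u\mathrm{mmse}$ (Guo et al., 2005). Moreover, $-\mathrm{mmse}'(u)$ is the expected square of the posterior variance (Guo et al., 2011).

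**Partially known signals.** For $q\in[0,1)$, put $a=1-q$ and write $z=\omega+\sqrt a\,g$, where $\omega\sim\mathcal N(0,q)$ and $g\sim\mathcal N(0,1)$ are independent. Define

$$
p_a(y\mid\omega):=\mathbb E_g\,p(y\mid\omega+\sqrt a g),\qquad \bar p(y):=p_1(y\mid0),
$$

$$
\imath_q(y,\omega):=\log\frac{p_a(y\mid\omega)}{\bar p(y)},\qquad \psi_q(y,\omega):=\partial_\omega\log p_a(y\mid\omega),\qquad I(q):=\mathbb E\,\imath_q .
$$

Outputs with $\bar p(y)=0$ are discarded. The following lemma is proved in Appendix C.

**Lemma 1.** *For every channel, $\mathbb Ee^{-\imath_q}\le1$, $\mathbb Ee^{\imath_q}\le1/a$ and $\mathbb Ee^{a\psi_q^2/4}\le\sqrt2$. If $q\le1/2$, then*

$$
\mathbb E\psi_q^2\le\nu+30q,\qquad I(q)\le\tfrac q2(\nu+30q).
$$

By Bernstein's inequality, an average of $n$ independent copies of $\imath_q$ or $\psi_q^2$ therefore deviates from its mean by a fixed amount with probability $e^{-\Omega(n)}$. This is uniform over channels, and over $q$ bounded away from one.

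**Notations.** Logarithms are natural. We write $|\cdot|$ for the Euclidean norm or for cardinality, and $P_U$ for the orthogonal projection onto $U$. The design matrix is $X$. "With high probability" means with probability tending to one.

## 3 Lower Bound for Interactive Protocols

In this section the channel may depend on $d$.

**Assumption 2.** *The function $z\mapsto p(y\mid z)$ is log-concave for every $y$. Moreover, $\liminf\nu>0$ and*

$$
\ell:=1+\log\mathbb E\Big[\big(p(y\mid z)/\bar p(y)\big)^{1/2}\Big]\le d^{o(1)} .
$$

The number $\ell\ge1$ bounds the information in one sample. The assumption implies $n=\Theta(H)$. Section 5 gives examples.

**Theorem 3.** *Let Assumption 2 hold, let $\eta<1$, and fix $\varepsilon>0$. Suppose that $\max_i n_i=o(n/\ell)$. Then the overlap of every protocol that writes at most*

$$
K=k^2(d/k)^{1-\eta-\varepsilon}
$$

*bits tends to zero in probability. The same holds for every streaming algorithm with $RM\le K$.*

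**Remark 4.** Some restriction on the machine sizes is necessary, because a machine with substantially more than $n_{\rm inf}$ samples can solve the problem alone. There is no restriction on the number of machines or rounds.

**Remark 5.** Proximal gradient descent, iterative thresholding and message passing keep $d^{1+o(1)}$ bits when run in finite precision. By Theorem 3, every method with this much memory needs at least $k(d/k)^{-\eta-o(1)}$ passes. For $\gamma\ge1/2$, this is a positive power of $d$ for every $\eta<1$.

### 3.1 Proof of Theorem 3

The streaming claim follows from the protocol claim with $\varepsilon/2$, by using $\lceil\ell\log d\rceil$ machines. For the protocol claim, suppose that along a subs%equence the overlap is at least $\rho$ with probability at least $\rho$, for a constant $\rho>0$. We begin with three reductions.

*Few machines.* Let $\bar n:=\max\{\max_in_i,\ n/(\ell\log d)\}$. Discard empty machines, and repeatedly merge two machines whose total size is at most $\bar n$. This leaves $N=d^{o(1)}$ machines, with $\max_in_i\ell=o(H)$.

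*Block prior.* Form $k$ blocks of $\lfloor d/k\rfloor$ columns, and draw one support column $s_l$ uniformly from each block $l$. A public random permutation of the columns makes this support a uniform $k$-set. Hence the protocol yields an equally good one for the block prior. Unused columns count as private randomness. We rename $\lfloor d/k\rfloor$ as $B$ and assume $d=kB$. By averaging, we fix all the randomness of the protocol, and we pad it to exactly $K$ bits, with $K$ rounded to an integer.

*An auxiliary observation.* We add to $D_i$ a vector $\xi_i\sim\mathcal N(\theta,I_d)$, independent of everything else given $\theta$. The protocol ignores it.

Let $\mathbb P$ be the joint law of $s=(s_1,\dots,s_k)$ and the data. Let $\mathbb Q$ be the law under which $s$ has the same prior, $X$ and the $\xi_i$ are standard Gaussian, $y_m\sim\bar p$, and all of these are independent. Set

$$
\kappa:=\tfrac14\min\{\varepsilon,1-\eta\},\qquad b:=B^{1-\eta-\kappa},\qquad r:=\lfloor kbB^{-2\kappa}\rfloor .
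$$

Then

$$
b\ge B^{3\kappa},\qquad r\ge k,\qquad NK/r=o(H). \tag{4}
$$

For $T\subseteq[k]$ we write $s_T=(s_l)_{l\in T}$ and

$$
\theta_T:=k^{-1/2}\sum_{l\in T}e_{s_l},\qquad w:=\theta-\theta_T,\qquad q:=|T|/k,\qquad a:=|w|^2=1-q .
$$

Fix a time $t$. We call a pair $(s,\pi)$ of a support and a $t$-bit transcript **$(T,\delta)$-spread** if

$$
\mathbb P(s_J\mid s_T,\ \Pi_t=\pi)\le e^{\delta H}\,b^{-|J|}\qquad\text{for all }J\subseteq[k]\setminus T. \tag{5}
$$

In the next four lemmas, $\delta$ and $\zeta$ are constants, $d$ is sufficiently large, and all other objects may depend on $d$. The proofs are in Appendix A.

#### 3.1.1 Spread posteriors avoid low-dimensional subspaces

The first lemma is deterministic. It says that a sparse vector with noticeable energy in a given subspace contains one of relatively few patterns.

**Lemma 6.** *Fix $\zeta\in(0,1)$ and let $k_0=\lceil\zeta k/12\rceil$. For every subspace $U\subseteq\mathbb R^d$ of dimension at most $r$, there is a family $\mathcal C(U)$ of $k_0$-subsets of $[d]$ with*

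$$
|\mathcal C(U)|\,b^{-k_0}\le e^{-\kappa\zeta H/13},
$$

*such that every $A\subseteq[d]$ with $|A|\le k$ and $|P_U\mathbf 1_A|^2\ge\zeta k$ contains a member of $\mathcal C(U)$.*

By (5), each pattern is unlikely given the transcript. One machine's data carry too little information to change this.

**Lemma 7.** *Let $\delta>0$ satisfy $\zeta:=91\delta/\kappa<1$. Let $\mathcal E$ be a set of $(T,\delta)$-spread pairs. Let $U$ be a random subspace of dimension at most $r$ that is conditionally independent of $s$ given $(D_i,\Pi_t,s_T)$. Then*

$$
\mathbb P\big((s,\Pi_t)\in\mathcal E,\ |P_Uw|^2\ge\zeta\big)\le3e^{-\delta H}.
$$

#### 3.1.2 Comparison with a linearized model

For $|T|\le k/2$, define a law $\mathbb G_T$ as follows. The support and the $\xi_i$ are as under $\mathbb P$. Given $s$, each sample is generated independently in three steps.

1. Draw the coordinates of $x$ in the blocks of $T$ as standard Gaussians, and put $\omega=\langle x,\theta_T\rangle$.
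2. Draw $y\sim p_a(\cdot\mid\omega)$.
3. Draw the remaining coordinates of $x$ from $\mathcal N(\psi_q(y,\omega)\,w,\ I)$.

Thus $\mathbb G_T$ retains only the effect of $w$ on the conditional mean of $x$. We run the same protocol under $\mathbb G_T$, and we identify a set $\mathcal E$ of pairs with the event $(s,\Pi_t)\in\mathcal E$. Spreadness always refers to $\mathbb P$.

**Lemma 8.** *There is a constant $C_1$, independent of $\delta$, with the following property. Let $0<\delta\le\kappa/364$ and $|T|\le k/2$. If $\mathcal E$ is a set of $(T,\delta)$-spread pairs and $\mathbb P(\mathcal E)\ge e^{-o(H)}$, then*

$$
\mathbb G_T(\mathcal E)\ge e^{-C_1\delta H}.
$$

#### 3.1.3 List decoding in the linearized model

Under $\mathbb G_T$, even the full data reveal only about $\eta\log B$ nats per block.

**Lemma 9.** *There is a constant $q_0\in(0,1/2]$, and for each $\delta>0$ a constant $c(\delta)>0$, with the following property. Let $T\subseteq J\subseteq[k]$, $|T|\le q_0k$ and $|J|\ge\delta k$. If $\mathcal L(X,y)$ is a list of at most $b^{|J|}$ candidate values for $s_J$, then*

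$$
\mathbb G_T\big(s_J\in\mathcal L(X,y)\big)\le e^{-c(\delta)H}.
$$

#### 3.1.4 Proof of Theorem 3

Evaluate the posterior at the true support and define

$$
\Phi_t(J):=\log\mathbb P(s_J\mid\Pi_t)+|J|\log b,\qquad \Lambda_t:=\max_{J\subseteq[k]}\Phi_t(J).
$$

Since $b\le B$, we have $\Lambda_0=0$.

*The final value is large.* There are at most $2^k$ partial supports contained in $\hat S$. Hence, with probability at least $1-2^{-k}$, every $J$ with $\{s_l:l\in J\}\subseteq\hat S$ satisfies $\mathbb P(s_J\mid\Pi_K)\ge4^{-k}$. By (4), with probability at least $\rho-o(1)$,

$$
\Lambda_K\ge\rho k\log b-k\log4\ge\rho\kappa H .
$$

*Upward steps are small.* Bayes' rule gives $\Lambda_t\le\Lambda_{t-1}-\log\mathbb P(\Pi_t\mid\Pi_{t-1})$. So $\Lambda_t\le\Lambda_{t-1}+k$ for all $t$, except with probability at most $2Ke^{-k}=o(1)$.

*Stopping.* Choose a constant $\delta>0$ such that

$$
\delta\le\rho\kappa,\qquad 2\delta\le\kappa/364,\qquad 2C_1\delta<c(q_0).
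$$

With probability at least $\rho/2$, there is a time $t$ with $\Lambda_t\in[\delta H,2\delta H]$. By the pigeonhole principle, there are deterministic $t$ and $J$ for which

$$
\mathcal E:=\big\{\Phi_t(J)=\Lambda_t\in[\delta H,2\delta H]\big\}
$$

has probability at least $\rho/(2^{k+1}K)=e^{-o(H)}$. This event is determined by $(s,\Pi_t)$. It has four properties.

- Since $\Phi_t(J)\le|J|\log B$, we have $|J|\ge\delta k$.
- On $\mathcal E$, the value $s_J$ has posterior probability at least $b^{-|J|}$. The values with this property form a list of size at most $b^{|J|}$, determined by $\Pi_t$.
- Every pair in $\mathcal E$ is $(\emptyset,2\delta)$-spread, because $\Lambda_t\le2\delta H$.
- Every pair in $\mathcal E$ is $(J,\delta')$-spread for all $\delta'>0$, because $\Phi_t(J\cup J')\le\Phi_t(J)$ for all $J'$.

If $|J|>q_0k$, apply Lemmas 8 and 9 with $T=\emptyset$. They give

$$
e^{-2C_1\delta H}\le\mathbb G_\emptyset(\mathcal E)\le e^{-c(q_0)H},
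$$

which contradicts the choice of $\delta$.

If $|J|\le q_0k$, apply them with $T=J$ and a constant $\delta'\le\kappa/364$ such that $C_1\delta'<c(\delta)$. They give

$$
e^{-C_1\delta'H}\le\mathbb G_J(\mathcal E)\le e^{-c(\delta)H},
$$

which is again a contradiction. $\square$

## 4 A Two-Pass Screening Algorithm

We return to the uniform prior. The channel is now fixed, with $\nu>0$, and need not be log-concave. Put $\eta_{\rm inf}:=\nu/(2I)$, which is zero if $I=\infty$.

The algorithm has three parameters: numbers $\eta_1\in(0,\eta)$ and $\rho\in(0,1/2)$, and a map $y\mapsto\hat y$ with finitely many values. Let $\hat\imath_q$ be the information density of the channel $z\mapsto\hat y$. For $|A|<k$, define

$$
W(A):=\sum_{m=1}^n\hat\imath_{|A|/k}\big(\hat y_m,\ \langle x_m,\mathbf 1_A\rangle/\sqrt k\big).
$$

1. In the first pass, compute $h=(n\nu)^{-1/2}\sum_m\mathbb E[z\mid y_m]\,x_m$. Retain the columns in $V:=\{j:h_j\ge\sqrt{2\eta_1\log B}\}$.
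2. In the second pass, store $\hat y_m$ and the entries $x_{mj}$ with $j\in V$.
3. Maximize $W(A)$ over $A\subseteq V$ with $|A|=\lceil(1-\rho)k\rceil$. Complete the maximizer arbitrarily to a $k$-set.

Stored numbers are rounded to multiples of $d^{-3}$. The algorithm aborts if a stored number exceeds $d^2$ in magnitude or if its memory budget is exceeded.

**Theorem 10.** *If $\eta_{\rm inf}<\eta\le1$, then for every $\varepsilon>0$ a two-pass algorithm recovers $S$ with*

$$
O(d\log d)+k^2(d/k)^{1-\eta+\varepsilon}
$$

*bits of memory. If $\eta>1$, one pass and $O(d\log d)$ bits suffice.*

The second statement is the known guarantee for thresholding, included for completeness.

**Corollary 11.** *Fix a channel satisfying Assumption 2. Let $e(\gamma,\eta)$ be the infimum of all $e\ge1$ such that some streaming algorithm with $RM\le d^e$ recovers $S$. Then*

$$
e(\gamma,\eta)=\begin{cases}\infty,&\eta<\eta_{\rm inf},\\[2pt] \max\{1,\ 1+\gamma-\eta(1-\gamma)\},&\eta_{\rm inf}<\eta<1,\\[2pt] 1,&\eta>1.\end{cases}
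$$

*The same formula holds for the total communication among $N$ machines of equal size, when $N\to\infty$ and $N\le d^{o(1)}$.*

*Proof.* The last two cases follow from Theorems 3 and 10 and the simulation in Section 2. For the first case, the data contain at most $nI$ nats about $S$. A fixed $k$-set has overlap at least $1-\rho$ with probability at most $2^kB^{-(1-\rho)k}$. By Fano's inequality, recovery requires $nI\ge(1-o(1))H$. $\square$

**Remark 12.** Solving $e(\gamma,\eta)=1$ gives the threshold (2). For $\gamma>1/2$, the exponent jumps from $2\gamma$ to $1$ at $n_{\rm alg}$. Step 3 takes exponential time, so Theorem 10 is consistent with the conjectured hardness for polynomial-time algorithms.

### 4.1 Proof of Theorem 10

The two lemmas below are proved in Appendix B.

#### 4.1.1 The retained columns

**Lemma 13.** *For every $\varepsilon'>0$, with high probability $|S\setminus V|\le\varepsilon'k$ and $|V\setminus S|\le kB^{1-\eta_1+\varepsilon'}$.*

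#### 4.1.2 The search

**Lemma 14.** *Suppose that the mutual information $\hat I$ of $z$ and $\hat y$ satisfies $2\eta\hat I>\nu$. Then for every sufficiently small fixed $\rho$, the output has overlap at least $1-2\rho$ with high probability.*

#### 4.1.3 Proof of Theorem 10

If $\eta>1$, take $\eta_1\in(1,\eta)$. By Lemma 13, $V$ differs from $S$ in $o(k)$ columns, so the first pass suffices.

Now let $\eta_{\rm inf}<\eta\le1$. Mutual information is the supremum of its values over finite quantizations, so we can fix $\hat y$ with $2\eta\hat I>\nu$. We may assume $\varepsilon<\eta$. Take $\eta_1=\eta-\varepsilon/2$ and $\varepsilon'=\varepsilon/4$.

The first pass uses $O(d\log d)$ bits. With high probability, the second uses
$$
O(n|V|\log d)=o(k^2B^{1-\eta+\varepsilon})
$$
bits. Neither bound depends on $\rho$. Letting $\rho\to0$ sufficiently slowly in Lemma 14 gives recovery. $\square$

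## 5 Examples

### 5.1 Linear regression

For $y=z+\sigma g$ with Gaussian noise,

$$
\nu=\frac1{1+\sigma^2},\qquad I=\tfrac12\log(1+\sigma^{-2}),\qquad \ell=O\big(\log(2+1/\sigma)\big).
$$

Theorem 3 thus applies below $2(1+\sigma^2)k\log(d/k)$ samples for every bounded $\sigma\ge\exp(-d^{o(1)})$. It also applies to noiseless responses rounded to $d^{o(1)}$ binary digits, because the indicator of an interval is log-concave.

If $\sigma\to0$, the upper bound holds for every $\eta\in(0,1)$. To see this, add noise to reach a small fixed level and apply Theorem 10. If the number of digits diverges, keep a large fixed number of them instead. In both cases, the threshold for nearly linear resources is $2k\log\min\{k,d/k\}$.

### 5.2 Logistic regression and one-bit measurements

For $y\in\{-1,1\}$ and $p(y\mid z)=1/(1+e^{-\beta yz})$, Assumption 2 holds with $\nu=(\mathbb E[z\tanh(\beta z/2)])^2$ and $\ell=O(1)$.

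It also holds for the noiseless halfspace $y=\operatorname{sign}(z)$, where $\nu=2/\pi$ and $I=\log2$. For $n$ between $k\log_2(d/k)$ and $\pi k\log(d/k)$, the cost of learning a sparse halfspace is therefore $kd^{1+o(1)}e^{-n/(\pi k)}$ bits, whenever this quantity exceeds $d$.

## 6 Conclusion

For log-concave likelihoods, recovery between the information-theoretic and algorithmic thresholds costs $k^2(d/k)^{1-\eta+o(1)}$ bits, up to an additive $O(d\log d)$. We have not determined the exact cost when it is below $d$, the size of one sample. Our lower bound also does not cover phase retrieval or sparse PCA, because Lemma 8 relies on log-concavity.

## Appendix A. Proofs of Technical Results in Section 3.1

### A.1 Proof of Lemma 6

Call a column $j$ *heavy* if $|P_Ue_j|^2\ge B^{-\kappa}$. Since $\operatorname{tr}P_U\le r$, there are at most $kbB^{-\kappa}$ heavy columns. Put all $k_0$-sets of heavy columns in $\mathcal C(U)$.

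Let $A$ be as in the statement, with fewer than $\zeta k/12$ heavy columns. Let $A'$ consist of its other columns. Then

$$
|P_U\mathbf 1_{A'}|\ge\sqrt{\zeta k}-\sqrt{\zeta k/12}\ge\tfrac23\sqrt{\zeta k}.
$$

Draw $k_*=\lceil9kB^{-\kappa}/\zeta\rceil$ columns independently and uniformly from $A'$. Let $v$ be the average of $|A'|P_Ue_j$ over these columns. It has mean $P_U\mathbf 1_{A'}$ and total variance at most $k^2B^{-\kappa}/k_*\le\zeta k/9$. Hence some realization satisfies
$$
|v-P_U\mathbf 1_{A'}|\le\tfrac12|P_U\mathbf 1_{A'}| .
$$
The angle between these two vectors is at most $\pi/6$. The unit vector $u=v/|v|\in U$ therefore satisfies

$$
\langle u,\mathbf 1_{A'}\rangle\ge\tfrac{\sqrt3}{2}\cdot\tfrac23\sqrt{\zeta k}=2\sqrt{\zeta k/12}.
$$

Let $E(u):=\{j:u_j^2\ge\zeta/(12k)\}$, a set of size at most $12k/\zeta$. Columns outside $E(u)$ contribute at most $\sqrt{\zeta k/12}$ to the last inner product. By Cauchy–Schwarz, $|A'\cap E(u)|\ge\zeta k/12$. Given $U$, the vector $u$ is determined by a tuple of $k_*$ columns. Add to $\mathcal C(U)$ all $k_0$-subsets of $E(u)$, for all such tuples.

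The family now has the covering property. It consists of $k_0$-subsets of at most $d^{k_*}+1$ sets, each of size at most $12kbB^{-\kappa}/\zeta$. Since $k_*\log d=o(H)$,

$$
|\mathcal C(U)|\,b^{-k_0}\le(d^{k_*}+1)\big(144e\,\zeta^{-2}B^{-\kappa}\big)^{k_0}\le e^{-\kappa\zeta H/12+o(H)}.\qquad\square
$$

### A.2 Proof of Lemma 7

Write $\Pi=\Pi_t$. Let $L_i$ be the density of $D_i$ given $s$ under $\mathbb P$, relative to its law under $\mathbb Q$. Then

$$
\mathbb EL_i^{1/2}=e^{n_i(\ell-1)+3/8}=e^{o(H)},
$$

where the term $3/8$ comes from $\xi_i$. So $\mathbb P(L_i>e^{4\delta H})\le e^{-\delta H}$.

Next let $L_i':=\mathbb Q(\mathcal R_i^\Pi)/\mathbb P(\mathcal R_i^\Pi\mid s)$. The machines are independent given $s$, so (3) gives

$$
\mathbb EL_i'\le\mathbb E\sum_\pi\mathbb Q(\mathcal R_i^\pi)\prod_{i'\ne i}\mathbb P(\mathcal R_{i'}^\pi\mid s)=1 .
$$

So $\mathbb P(L_i'>e^{\delta H})\le e^{-\delta H}$.

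Given $(s,\Pi)$, the data $D_i$ have density $L_iL_i'$ relative to $\mathbb Q(\cdot\mid\mathcal R_i^\Pi)$. Define $\tilde{\mathbb P}$ by drawing $(s,\Pi)$ from $\mathbb P$, then $D_i$ from $\mathbb Q(\cdot\mid\mathcal R_i^\Pi)$, and then $U$ from its original conditional law given $(D_i,\Pi,s_T)$. The probability in the lemma is at most

$$
2e^{-\delta H}+e^{5\delta H}\,\tilde{\mathbb P}\big(\mathcal E,\ |P_Uw|^2\ge\zeta\big).
$$

Under $\tilde{\mathbb P}$, the subspace $U$ is independent of $s$ given $(\Pi,s_T)$. Condition on $(U,\Pi,s_T)$. If $|P_Uw|^2\ge\zeta$, the support of $w$ contains a member of $\mathcal C(U)$. Containing a given member is either impossible or prescribes $s_J$ for some $J\subseteq[k]\setminus T$ of size $k_0$. If that event meets $\mathcal E$, its conditional probability is at most $e^{\delta H}b^{-k_0}$ by (5). Lemma 6 gives

$$
\tilde{\mathbb P}\big(\mathcal E,\ |P_Uw|^2\ge\zeta\big)\le e^{\delta H-\kappa\zeta H/13}=e^{-6\delta H}.\qquad\square
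$$

### A.3 Proof of Lemma 8

Put $\zeta=91\delta/\kappa\le1/4$ and $\Pi=\Pi_t$. Let $\mathbb P':=\mathbb P(\cdot\mid\mathcal E)$, with expectation $\mathbb E'$. Note that $a\ge1/2$.

**Step 1: the likelihood ratio.** Let $Z_i$ be the part of machine $i$'s design matrix outside the blocks of $T$. Let $\psi\in\mathbb R^{n_i}$ have entries $\psi_m=\psi_q(y_m,\omega_m)$, where $m$ ranges over the samples of this machine. Given $s$, the density of $D_i$ under $\mathbb P$ relative to $\mathbb G_T$ is $e^{\Delta(Z_iw)}$, where

$$
\Delta(u):=\sum_m\Big[\log\frac{p(y_m\mid\omega_m+u_m)}{p_a(y_m\mid\omega_m)}-\psi_mu_m+\frac a2\psi_m^2\Big].
$$

Take any $\mu\in\mathbb R^{n_i}$ and put $v=\mu-a\psi$. Completing the square gives

$$
\mathbb E_{u\sim\mathcal N(\mu,aI)}\,e^{\Delta(u)}=\prod_m\frac{p_a(y_m\mid\omega_m+v_m)}{p_a(y_m\mid\omega_m)}\,e^{-\psi_mv_m}\le1. \tag{6}
$$

The inequality holds because $\log p_a(y_m\mid\cdot)$ has derivative $\psi_m$ at $\omega_m$ and is concave. Indeed, convolutions of log-concave functions are log-concave (Prékopa, 1973).

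**Step 2: conditioning on a sufficient statistic.** Let $F_i$ consist of machine $i$'s responses, the coordinates of its covariates and of $\xi_i$ in the blocks of $T$, and the vector $Z_i^{\mathsf T}\psi+\xi_i$ on the other coordinates. Given $s_T$, the pair $(F_i,Z_i)$ and the data $D_i$ determine each other.

Under $\mathbb G_T$, given the responses and the coordinates in the blocks of $T$, column $j$ of $Z_i$ together with $\xi_{ij}$ has law $\mathcal N(w_j(\psi,1),I)$. The statistic $F_i$ records its inner product with $(\psi,1)$. Hence the law $\Gamma_i$ of $Z_i$ given $(s,F_i)$ under $\mathbb G_T$ depends only on $(s_T,F_i)$. Under $\Gamma_i$, the columns are independent Gaussians with common covariance

$$
\Sigma=I-\frac{\psi\psi^{\mathsf T}}{1+|\psi|^2}.
$$

Let $\chi_i(Z)$ be the indicator of $D_i\in\mathcal R_i^\Pi$, viewed as a function of $Z_i$ for fixed $(s_T,F_i,\Pi)$. Define

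$$
g_i:=\mathbb E_{\Gamma_i}\chi_i,\qquad A_i:=g_i^{-1}\,\mathbb E_{\Gamma_i}\big[\chi_i\,e^{\Delta(Zw)}\big].
$$

By (3), the likelihood ratio of $(s,F_1,\dots,F_N,\Pi)$ under $\mathbb P$ relative to $\mathbb G_T$ is $\prod_iA_i$. Jensen's inequality yields

$$
\log\mathbb G_T(\mathcal E)\ge\log\mathbb P(\mathcal E)-\sum_i\mathbb E'\log A_i. \tag{7}
$$

We bound each summand, and now drop the subscript $i$ from $Z,F,\Gamma,\chi,g,A$.

Each possible transcript $\pi$ contributes at most one to $\mathbb E_{\mathbb P}[1/(gA)]$. To see this, bound $\mathbf 1\{\Pi=\pi\}$ by $\mathbf 1\{D_i\in\mathcal R_i^\pi\}$, change the law of $D_i$ to $\mathbb G_T$, and integrate over $Z$ first. Thus $\mathbb E'[1/(gA)]\le2^K/\mathbb P(\mathcal E)$, and Jensen's inequality gives

$$
\mathbb E'\log(1/g)\le\mathbb E'\log A+K+H. \tag{8}
$$

**Step 3: replicas.** Let $\mathcal F=(s_T,F,\Pi)$ and $\Gamma_\chi=\Gamma(\cdot\mid\chi=1)$. The event $\mathcal E$ is determined by $(s,\Pi)$, and the machines are independent given $s$. Therefore, under $\mathbb P'$, the law of $Z$ given $(w,\mathcal F)$ has density $e^{\Delta(Zw)}/A$ relative to $\Gamma_\chi$. Hence

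$$
\mathsf D:=\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}(Z\mid w,\mathcal F)\,\|\,\Gamma_\chi\big)=\mathbb E'\Delta(Zw)-\mathbb E'\log A. \tag{9}
$$

Since $\Gamma_\chi$ depends only on $\mathcal F$, we can write $\mathsf D=\mathsf D_0+\mathsf I$. Here $\mathsf D_0\ge0$ is the expected divergence of $\mathrm{Law}(Z\mid\mathcal F)$ from $\Gamma_\chi$, and $\mathsf I$ is the mutual information of $Z$ and $w$ given $\mathcal F$.

Draw $w^1,\dots,w^r$ independently from the $\mathbb P'$-law of $w$ given $(Z,\mathcal F)$. By conditional independence,

$$
\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}(Z\mid w^1,\dots,w^r,\mathcal F)\,\|\,\Gamma_\chi\big)\le\mathsf D_0+r\mathsf I\le r\mathsf D. \tag{10}
$$

Let $U_\alpha=\operatorname{span}(w^1,\dots,w^{\alpha-1})$. Call $\alpha$ *good* if $|P_{U_\alpha}w^\alpha|^2<\zeta$. The subspace $U_\alpha$ is generated from $(D_i,\Pi,s_T)$. Under $\mathbb P'$, replacing $w$ by $w^\alpha$ preserves the joint law with $(Z,\mathcal F,U_\alpha)$. So Lemma 7 applies to each replica.

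Each summand of $\Delta$ equals $\log(p/\bar p)-\imath_q-\psi_mu_m+a\psi_m^2/2$. By Assumption 2 and Lemma 1, the positive part of $\Delta(Zw)$ has $L^2(\mathbb P)$ norm $d^{O(1)}$. Its negative part is integrable because $\mathbb E_{\mathbb P}e^{-\Delta(Zw)}\le1$. By Cauchy–Schwarz and Lemma 7, uniformly in $\alpha$,

$$
\mathbb E'\big[\Delta(Zw^\alpha)\,\mathbf 1\{\alpha\text{ is not good}\}\big]\le\frac{d^{O(1)}e^{-\delta H/2}}{\mathbb P(\mathcal E)}\le1 .
$$

Consequently $f:=\sum_{\alpha\text{ good}}\Delta(Zw^\alpha)$ satisfies

$$
\mathbb E'f\ge r\big(\mathbb E'\Delta(Zw)-1\big). \tag{11}
$$

**Step 4: a Gaussian integral.** Fix $\mathcal F$ and the replicas, and let $Z\sim\Gamma$. Given $Zw^1,\dots,Zw^{\alpha-1}$, the vector $Zw^\alpha$ is Gaussian with some mean $\mu$ and covariance $a'\Sigma$, where $a'=a-|P_{U_\alpha}w^\alpha|^2$.

If $\alpha$ is good, then $a'/a\ge1-2\zeta$. Since $a'\Sigma\preceq aI$, this Gaussian density is at most that of $\mathcal N(\mu,aI)$ multiplied by

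$$
(a/a')^{n_i/2}(\det\Sigma)^{-1/2}\le e^{2\zeta n_i}(1+|\psi|^2)^{1/2}.
$$

Inequality (6) holds for every $\mu$, so we can integrate out the replicas in reverse order. This gives

$$
\log\mathbb E_{\Gamma_\chi}e^f\le\log(1/g)+r\Big(2\zeta n_i+\tfrac12\log(1+|\psi|^2)\Big). \tag{12}
$$

By Lemma 1 and Jensen's inequality, $\mathbb E'|\psi|^2\le8\big(n_i\log\sqrt2-\log\mathbb P(\mathcal E)\big)=O(H)$. So $\mathbb E'\log(1+|\psi|^2)=O(\log d)$.

**Step 5: conclusion.** Apply the Donsker–Varadhan inequality with the test function $f$ to the left side of (10). Then substitute (9), (11) and (12). The terms $\mathbb E'\Delta(Zw)$ cancel, leaving

$$
\mathbb E'\log A\le2\zeta n_i+O(\log d)+\frac1r\,\mathbb E'\log(1/g).
$$

By (8) and $r\ge k\ge2$,

$$
\mathbb E'\log A\le4\zeta n_i+O(\log d)+2K/r .
$$

Summing over machines and using (4) and (7), we obtain $\log\mathbb G_T(\mathcal E)\ge-4\zeta n-o(H)$. Since $\zeta=91\delta/\kappa$ and $n=O(H)$, the lemma follows. $\square$

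### A.4 Proof of Lemma 9

Put $\beta=\kappa/4$. Since $n=O(H)$, we can choose $q_0\le1/2$ so that $n(\nu+31q_0)\le2(\eta+\beta)H$ for large $d$. Note that

$$
(1+\beta)(\eta+\beta)\le\eta+\kappa/2<1 .
$$

Now let $\psi\in\mathbb R^n$ collect the values $\psi_q(y_m,\omega_m)$ for all samples. For a column $X_j$ outside the blocks of $T$, set

$$
E_j:=\exp\Big(\frac{\langle X_j,\psi\rangle}{\sqrt k}-\frac{|\psi|^2}{2k}\Big).
$$

Let $\bar E_l$ be the average of $E_j$ over block $l$. Under $\mathbb G_T$, the density of $(X,y)$ given $s_J$, relative to $\mathbb Q$, is $Y_0Y_1$, where

$$
Y_0=\exp\sum_m\imath_q(y_m,\omega_m),\qquad Y_1=\prod_{l\in J\setminus T}E_{s_l}\prod_{l\notin J}\bar E_l .
$$

By Lemma 1 and Bernstein's inequality, except with probability $e^{-\Omega(H)}$,

$$
\frac{|\psi|^2}{2k}\le(\eta+\beta)\log B,\qquad Y_0\le B^{(\eta+\beta)|T|}\,e^{\kappa\delta H/8}. \tag{13}
$$

The implicit constant may depend on $\delta$.

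Condition on $s$, $y$ and the columns in the blocks of $T$, and assume (13). The other columns are independent. A support column satisfies

$$
\mathbb E\,E_{s_l}^{\beta}=\exp\big(\beta(1+\beta)|\psi|^2/(2k)\big)\le B^{\beta(\eta+\kappa/2)},
$$

and every other column satisfies $\mathbb E\,E_j=1$. Subadditivity and concavity of $x\mapsto x^\beta$ give

$$
\mathbb E\,\bar E_l^{\beta}\le B^{-\beta}\,\mathbb E\,E_{s_l}^\beta+1\le2 .
$$

By Markov's inequality, $Y_1\le B^{(\eta+\kappa/2)|J\setminus T|}e^{\kappa\delta H/8}$, except with probability $2^ke^{-\beta\kappa\delta H/8}$.

Since $\delta H\le|J|\log B$, we conclude that $Y_0Y_1\le B^{(\eta+3\kappa/4)|J|}$, except with probability $e^{-\Omega(H)}$. Under $\mathbb Q$, the list is independent of $s_J$. Therefore

$$
\mathbb G_T(s_J\in\mathcal L)\le e^{-\Omega(H)}+B^{(\eta+3\kappa/4)|J|}\,(b/B)^{|J|}\le e^{-\Omega(H)}+e^{-\kappa\delta H/4}.\qquad\square
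$$

## Appendix B. Proofs of Technical Results in Section 4.1

### B.1 Proof of Lemma 13

Condition on $S$. For $j\in S$, the statistic $h_j$ has mean $\sqrt{n\nu/k}=\sqrt{(2\eta+o(1))\log B}$. Its variance is at most $3/\nu$, by Cauchy–Schwarz and Jensen's inequality. Chebyshev's inequality gives $\mathbb E|S\setminus V|=o(k)$.

For $j\notin S$, given $y$, the statistic $h_j$ is a centered Gaussian with variance $(n\nu)^{-1}\sum_m\mathbb E[z\mid y_m]^2$. This variance tends to one in probability. So with high probability, the conditional expectation of $|V\setminus S|$ is at most $dB^{-\eta_1+\varepsilon'/2}$.

Markov's inequality proves both claims. Rounding changes each $h_j$ by $o(1)$, which does not affect them. $\square$

### B.2 Proof of Lemma 14

Write $\hat I(q)=\mathbb E\hat\imath_q$. Then $\hat I(j/k)$ is the mutual information between $\hat y$ and $j$ of the support covariates. These covariates are independent and exchangeable, so the increments of $j\mapsto\hat I(j/k)$ are nondecreasing. Also $\liminf_{q\to1}\hat I(q)\ge\hat I$, by lower semicontinuity of mutual information.

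Put $k_1=\lceil(1-\rho)k\rceil$ and $q_1=k_1/k$. For small $\rho$ and large $d$, we have $n\hat I(q_1)\ge(1+\rho)H$. Convexity and $\hat I(0)=0$ then give

$$
n\hat I(q_1)-n\hat I(q_1-j/k)\ge(1+\rho)\,j\log B,\qquad 0\le j\le k_1. \tag{14}
$$

By Lemma 1, Bernstein's inequality and a union bound over $2^k$ sets, with high probability

$$
\big|W(A)-n\hat I(|A|/k)\big|\le\rho^2H/8\qquad\text{for all }A\subseteq S\text{ with }|A|\le k_1. \tag{15}
$$

Let $|A|=k_1$ and $j=|A\setminus S|$. Integrating over the columns in $A\setminus S$ gives $\mathbb E\big[e^{W(A)-W(A\cap S)}\mid S\big]=1$. There are at most $2^k\binom dj\le(2e)^kB^j$ such sets. Hence with high probability, simultaneously for all of them and all $j$,

$$
W(A)\le W(A\cap S)+j\log B+3k .
$$

By (14) and (15), every such $A$ with $j\ge\rho k$ has $W(A)\le n\hat I(q_1)-\frac78\rho^2H+3k$. By Lemma 13, $V$ contains a $k_1$-subset of $S$, and by (15) that subset has $W\ge n\hat I(q_1)-\frac18\rho^2H$. So the maximizer has $j<\rho k$, and this persists under perturbations of $W$ of size $o(H)$.

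It remains to consider rounding. For each of the finitely many values $\hat y$, the function $\omega\mapsto\hat\imath_{q_1}(\hat y,\omega)+\omega^2/(2(1-q_1))$ is convex and grows at most quadratically. Hence $|\partial_\omega\hat\imath_{q_1}|=O(1+|\omega|)$. With high probability, all entries of $X$ are at most $\sqrt d$ in magnitude, so all arguments $\omega$ are at most $d$ in magnitude. Rounding changes each argument by at most $d^{-5/2}$, and so it changes $W$ by $O(nd^{-3/2})=o(H)$. $\square$

## Appendix C. Proof of Lemma 1

Since $\imath_q$ is a log-likelihood ratio, $\mathbb Ee^{-\imath_q}\le1$. The quantity $\mathbb Ee^{\imath_q}$ is one plus the $\chi^2$-divergence between the law of $(\omega,y)$ and the product of its marginals. By data processing, it is at most the same quantity for the Gaussian pair $(\omega,z)$, which equals $1/a$. Differentiating the Gaussian kernel gives $\sqrt a\,\psi_q=\mathbb E[g\mid y,\omega]$. So $\mathbb Ee^{a\psi_q^2/4}\le\mathbb Ee^{g^2/4}=\sqrt2$.

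Given $z$, the variable $\omega$ is independent of $y$. It is a Gaussian observation of $z$ at signal-to-noise ratio $u=q/a$. Let $\mathrm{mmse}(u')$ be the error of estimating $z$ from $y$ and such an observation at ratio $u'$. Then $\mathrm{mmse}(0)=1-\nu$. Applying the derivative formula of Section 2 conditionally on $y$ gives $\mathrm{mmse}'\ge-\mathbb Ez^4=-3$. Therefore

$$
a^2\,\mathbb E\psi_q^2=a-\mathrm{mmse}(u)\le\nu+3u .
$$

By the chain rule for mutual information,

$$
I(q)=\tfrac12\log(1+u)-\tfrac12\int_0^u\mathrm{mmse}\le\tfrac u2(\nu+3u).
$$

For $q\le1/2$ we have $u\le q(1+2q)\le2q$ and $a^{-2}\le1+6q$. Since $\nu\le1$, both claimed bounds follow. $\square$
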